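# Data collection on unstable input-saturated systems: how long can an experiment last?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental-variable designs for input-saturated systems come with guarantees that hold as the number of samples tends to infinity. This paper asks how many samples an exponentially unstable plant can deliver before it is irrecoverably lost. The plant is linear, controllable and free of process disturbances, and it starts from a random state of the size of the noise. Its full state is measured with i.i.d. zero-mean noise whose $p$-th moment is at most $\sigma^p$, with $p\ge2$. As $\sigma\to0$, the longest experiment that can be guaranteed with high probability for all such noises has length
$$\exp\Big[\Big(\frac p4+o(1)\Big)\frac{\ln^2(1/\sigma)}{\ln\rho}\Big],$$
where $\rho>1$ is the spectral radius of the plant. No controller does better, even if it knows the plant. The limit is attained, without a model or a pre-designed stabilizing controller, by feeding back a weighted median of open-loop predictions. We also determine the exact exponent of the best worst-case identification accuracy achievable in one experiment, and attain it with a closed-loop instrumental variable.

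## 1. Introduction

Data-based closed-loop representations (De Persis and Tesi, 2020) have made it possible to design saturated controllers from measured trajectories (Breschi et al., 2023; Seuret and Tarbouriech, 2023). Porcari et al. (2023) use them to optimize basins of attraction, reachable sets and $\ell_2$-gains. They assume only that the measurement noise is zero-mean and white with a positive definite covariance. Its effect is removed by an instrument obtained by repeating the experiment, and the guarantees hold as the record length $T$ tends to infinity. For exponentially unstable plants, they note that a pre-designed stabilizing controller would be needed to collect the data, and leave this case open.

That case raises a more basic question. The guarantees need long records, but a saturated unstable plant that strays too far can never be brought back. How large can $T$ be?

Several lines of work are close to this question. Residence-time control studies exit times of systems driven by small Gaussian noise (Meerkov and Runolfsson, 1988; Dupuis and Kushner, 1989). For disturbed unstable plants controlled over noisy channels, Matveev and Savkin (2007) identify obstructions to almost sure boundedness, and Sahai and Mitter (2006) characterize moment stability. Robust filtering (Chen et al., 2021) and heavy-tailed identification (Kanakeri and Mitra, 2025; Yang and Shin, 2026) bound the error for a given amount of data. Peregudin and Dinh (2026) compute exact noise limits for scalar bounded-input experiments, with predetermined inputs, exact measurements and adversarial process noise. To our knowledge, the achievable length of an experiment under a moment bound on the sensor noise has not been determined.

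In this study we determine it in the small-noise limit, for a fixed controllable plant with spectral radius $\rho>1$ that starts at rest up to a random error of the size of the noise. Let the noise be i.i.d. and zero-mean with $p$-th moment at most $\sigma^p$, and set
$$L=\ln\frac1\sigma,\qquad \Lambda=\frac{p\,L^2}{4\ln\rho}.\tag{1}$$
In the worst case over these noises, the best length is $\exp(\Lambda+O(L\ln L))$ and the best identification error is $\exp(-\Lambda/2+O(L\ln L))$. The leading term does not depend on the dimension, the input matrix or the saturation levels. Both limits are attained by one procedure that knows only $\sigma$, $p$ and the dimensions.

The exponent has a simple origin. A discrepancy of size $\sigma$ between two candidate trajectories becomes fatal after $N\approx L/\ln\rho$ steps. Concealing it at step $k$ takes an outlier of size $\sigma\rho^k$, which can have probability about $\rho^{-pk}$. The two candidates can share the outliers, so each needs an event of probability about $\rho^{-pN^2/4}$.

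The proofs use classical tools. The negative results rest on Le Cam's comparison of hypotheses (see Tsybakov, 2009), with rare outliers as in Devroye et al. (2016). The weights of our median are essentially the log-odds weights of optimal voting (Nitzan and Paroush, 1982). Instruments generated by a noise-free simulation of the loop are standard (Gilson and Van den Hof, 2005).

Section 2 states the problem, and Section 3 bounds the length of every experiment. Section 4 presents an experiment attaining the bound, whose accuracy is shown to be optimal in Section 5. Section 6 compares it with standard ways of collecting data.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norm. The function $\operatorname{sat}$ is the componentwise projection onto $\mathcal U=\prod_j[-\bar u_j,\bar u_j]$, where $\bar u_j>0$. For a signal $y$ we set $Y_{a,b}=[y(a)\ \cdots\ y(b)]$, and similarly for other signals. For a density $g$,
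$$\delta_g(a)=\tfrac12\int|g(e)-g(e-a)|\,de$$
is its total variation distance from a translate. The letter $C$ denotes positive constants that may change from line to line. These constants, and those in $O(\cdot)$, never depend on $\sigma$ or on time. All limits are for $\sigma\to0$ unless otherwise stated.

## 2. Setting and objectives

Consider the plant
$$x^+=Ax+Bv,\qquad v=\operatorname{sat}(u),\qquad y=x+\sigma e,\qquad x(0)=\sigma\xi,\tag{2}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Two assumptions hold throughout.

- **(A1)** The pair $(A,B)$ is controllable, and $A$ has spectral radius $\rho>1$.
- **(A2)** The vectors $e(t)$ are i.i.d. The vector $\xi$ is independent of them and has a fixed density $q_0$.

For fixed $p\ge2$, let $\mathcal N_p$ be the class of noise laws with $\mathbb Ee=0$ and $\mathbb E|e|^p\le1$. The case $p=2$ is the noise model of Porcari et al. (2023), with whiteness strengthened to independence. Their known disturbance is set to zero here. Some uncertainty on $x(0)$ is essential, since a plant exactly at the origin can be left there forever.

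An *experiment* is a sequence of Borel maps
$$u(t)=\kappa_t(y(0),\dots,y(t),\omega),$$
where $\omega$ is a source of randomization independent of $(\xi,e)$. In the negative results, these maps may depend on $\sigma$, on the plant and on the laws of $\xi$ and $e$.

Let $\mathcal C$ be the null controllable region, namely the set of states that inputs in $\mathcal U$ can steer to the origin in finite time. By (A1), it contains a neighborhood of the origin. The *lifetime* of an experiment is
$$\tau=\inf\{t\ge0:\ x(t)\notin\mathcal C\}.$$
After time $\tau$, no input can return the state to $\mathcal C$.

Let $\Pi$ be the spectral projector of $A$ for the eigenvalues of modulus greater than one. Negative powers of $A$ are taken on the range of $\Pi$. If $v(0),\dots,v(t-1)$ steer $x$ to the origin, then $\Pi x=-\sum_{k<t}A^{-k-1}\Pi Bv(k)$. Hence
$$x\in\mathcal C\ \Longrightarrow\ |\Pi x|\le R:=\sum_{k\ge1}\max_{v\in\mathcal U}|A^{-k}\Pi Bv|<\infty.\tag{3}$$

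Our goal is to find, with probability tending to one and uniformly over $\mathcal N_p$:

- **(Length)** the largest lifetime that an experiment can guarantee;
- **(Accuracy)** the smallest error with which $(A,B)$ can be estimated by an experiment that stops before $\tau$.

## 3. Limits on the length of an experiment

Let $\lambda$ be an eigenvalue of $A$ with $|\lambda|=\rho$. Let $\psi$ be a unit eigenvector, chosen real if $\lambda$ is real. The vectors $d_k=\operatorname{Re}(\lambda^k\psi)$, $k\in\mathbb Z$, satisfy
$$d_{k+1}=Ad_k,\qquad \Pi d_k=d_k,\qquad \rho^k/C\le|d_k|\le\rho^k.\tag{4}$$
For nonreal $\lambda$, the lower bound holds because $\operatorname{Re}\psi$ and $\operatorname{Im}\psi$ are linearly independent.

When the noise has a density $q$, define
$$h_N=\int\min\Big\{\prod_{k=-N}^Nq(e_k),\ \prod_{k=-N}^Nq(e_k-d_k)\Big\}\,de_{-N}\cdots de_N,$$
$$\eta_N=\sup_{k\le-N}\delta_{q_0}(d_k)+\sum_{k<-N}\delta_q(d_k).$$

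The overlap $h_N$ measures how often the noise conceals the free motion $\sigma d_k$. The next lemma shows that this risk recurs in every window of length $2N+1$, although no disturbance ever enters the plant.

**Lemma 1.** *Let $e$ have density $q$, and let $N\ge1$ satisfy $\sigma\rho^{-N}\le R$, $\sigma|d_N|>3R$ and $h_N>0$. For every experiment and every integer $J\ge1$,*
$$\mathbb P\big(\tau\ge J(2N+1)\big)\le\eta_N+\frac2{Jh_N}.\tag{5}$$

**Proof.** By conditioning on $\omega$, we may assume that the experiment is deterministic. Let $\tau_1$ and $\tau_2$ be the first times at which $|\Pi x|$ exceeds $R$ and $2R$, respectively. By (3), $\tau\le\tau_1$. Put $M=2N+1$, fix $0\le i<J$, and define
$$W_i=\{iM,\dots,iM+M-1\},\qquad k(t)=t-iM-N.$$

The measurements determine the inputs, so $x(t)$ is a function of $\xi$ and $y(0),\dots,y(t-1)$. The joint density of $\xi$ and the measurements up to the end of $W_i$ is
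$$f(\xi,y)=q_0(\xi)\prod_t\sigma^{-n}q\Big(\frac{y(t)-x(t)}\sigma\Big).$$
Now replace $\xi$ by $\xi+d_{k(0)}$, keeping $y$ fixed. The inputs do not change, and by (4) the trajectory becomes
$$x'(t)=x(t)+\sigma d_{k(t)}.$$
Under the density $f'(\xi,y)=f(\xi+d_{k(0)},y)$, the trajectory $x'$ has the law that $x$ has under $f$.

Let $G=\{\tau_1\ge iM\}$. On $G$ we have $|\Pi x'(t)|\le R+\sigma\rho^{-N}\le2R$ for all $t<iM$. If moreover $\tau_1\notin W_i$, then at the last instant of $W_i$,
$$|\Pi x'|\ge\sigma|d_N|-R>2R.$$
Thus, at every point of $G$, either $|\Pi x|$ first exceeds $R$ in $W_i$, or $|\Pi x'|$ first exceeds $2R$ in $W_i$. It follows that
$$\mathbb P(\tau_1\in W_i)+\mathbb P(\tau_2\in W_i)\ge\int_G\min\{f,f'\}.\tag{6}$$

Change variables successively from $y(t)$ to $e(t)=(y(t)-x(t))/\sigma$. The two densities become
$$q_0(\xi)\prod_tq(e(t))\qquad\text{and}\qquad q_0(\xi+d_{k(0)})\prod_tq(e(t)-d_{k(t)}).$$
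Write them as $f_1f_2$ and $f_1'f_2'$, where $f_2$ and $f_2'$ collect the factors with $t\in W_i$. We have
$$\min\{f_1f_2,f_1'f_2'\}\ge\min\{f_1,f_1'\}\min\{f_2,f_2'\},\qquad \int\min\{f_2,f_2'\}=h_N.$$
The event $G$ depends only on the variables of $f_1$. Total variation is subadditive over products, so $f_1$ and $f_1'$ are at distance at most $\eta_N$. The right-hand side of (6) is therefore at least
$$h_N\big(\mathbb P(G)-\eta_N\big)\ge h_N\big(\mathbb P(\tau\ge JM)-\eta_N\big).$$
The windows are disjoint, so the left-hand sides of (6) sum to at most $2$ over $i=0,\dots,J-1$. This proves (5). ∎

Call a density *regular* if it is positive and continuously differentiable, with integrable gradient. Gaussian and Student densities are regular.

**Theorem 2.** *Under (A1) and (A2), the following hold, with suprema taken over all experiments.*

*(i) If the noise has a regular density, then $\tau<\infty$ almost surely, for every $\sigma>0$ and every experiment.*

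*(ii) There are a regular density $q_*$ in $\mathcal N_p$, depending only on $A$ and $p$, and a constant $c$ such that*
$$\sup\mathbb P(\ln\tau>\Lambda+cL\ln L)\to0.$$

*(iii) If the noise has a fixed regular density with $q(e)\ge(1+|e|)^{-\beta}/C$ for some $\beta>0$, then $\sup\mathbb P(\ln\tau>cL^2)\to0$ for some constant $c$.*

**Proof.** A regular density satisfies $\delta_q(a)\le C|a|$ and $h_N>0$. By (4) and the continuity of translations in $L^1$, we have $\eta_N\to0$ as $N\to\infty$. For fixed $\sigma$, Lemma 1 applies to all large $N$. Letting $J\to\infty$ and then $N\to\infty$ proves (i).

For the other claims, take $N=\lceil L/\ln\rho\rceil+N_0$ and $J=\lceil L/h_N\rceil$. The constant $N_0$ is chosen so that Lemma 1 applies for all small $\sigma$. Then
$$\sup\mathbb P\big(\tau\ge(2N+1)\lceil L/h_N\rceil\big)\le\eta_N+2/L\to0,\tag{7}$$
and it remains to bound $h_N$ from below.

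In case (iii), restrict each $e_k$ to the unit ball. This gives
$$h_N\ge\prod_{|k|\le N}\frac{(2+|d_k|)^{-\beta}}{C}\ge\exp(-CN^2),$$
which proves (iii).

For (ii), let $\varphi$ be the centered Gaussian density with covariance $s_0^2I$, and put
$$\theta_k=c_0(1+|k|)^{-2}\rho^{-p\max\{k,0\}},\qquad \bar\theta=1-2\sum_{k\in\mathbb Z}\theta_k,$$
$$q_*(e)=\bar\theta\,\varphi(e)+\sum_{k\in\mathbb Z}\theta_k\big[\varphi(e-d_k)+\varphi(e+d_k)\big].\tag{8}$$
By (4), $\sum_k\theta_k|d_k|^p\le3c_0$. We can therefore fix $s_0,c_0>0$ so small that $\bar\theta\ge1/2$ and $q_*\in\mathcal N_p$. As a mixture of translates of $\varphi$, the density $q_*$ is regular.

We now assign the odd outliers to one trajectory and the even outliers to the other:
$$
\begin{aligned}
k\text{ odd}:&\qquad q_*(e)\ge\theta_k\varphi(e-d_k),& q_*(e-d_k)&\ge\tfrac12\varphi(e-d_k),\\
k\text{ even}:&\qquad q_*(e)\ge\tfrac12\varphi(e),& q_*(e-d_k)&\ge\theta_k\varphi(e).
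\end{aligned}
$$
Both products in the definition of $h_N$ thus dominate multiples of the same probability density. Hence
$$h_N\ge2^{-2N-1}\min\Big\{\prod_{|k|\le N,\ k\text{ odd}}\theta_k,\ \prod_{|k|\le N,\ k\text{ even}}\theta_k\Big\}.$$
The positive integers up to $N$ of either parity sum to at most $(N+1)^2/4$. Consequently,
$$\ln(1/h_N)\le\tfrac p4(N+1)^2\ln\rho+CN\ln N\le\Lambda+CL\ln L.$$
Together with (7), this proves (ii). ∎

## 4. A data-driven experiment of optimal length

The procedure of this section uses only $n$, $m$, $\sigma$ and $p$. All constants are uniform over $\mathcal N_p$. If one of its steps is undefined, the experiment is abandoned. On the events considered below, this does not happen for small $\sigma$.

### 4.1 Start-up without a stabilizing controller

Fix $r(0),\dots,r(T_0-1)\in\mathbb R^m$ persistently exciting of order $n+1$, meaning that its Hankel matrix with $n+1$ block rows has full row rank. Extend $r$ with period $T_0$.

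We use the following result of Willems et al. (2005, Corollary 2). If this input drives a controllable system of order $n$ with state $\chi$, then, for any initial state, the vectors $(r(t),\chi(t))$, $0\le t<T_0$, span $\mathbb R^{m+n}$.

Apply $u(t)=r(t)/L$ for $0\le t<T_0$ and compute the pilot model
$$[\hat B\ \ \hat A]=Y_{1,T_0}\begin{bmatrix}V_{0,T_0-1}\\Y_{0,T_0-1}\end{bmatrix}^\dagger.\tag{9}$$
Let $\hat K$ be its LQR gain with identity weights, and let $\hat\rho$ be the spectral radius of $\hat A$. Select the memory $N$ and the final time $T$ as
$$N=\Big\lfloor\frac{L-(n+3)\ln L}{\ln\hat\rho}\Big\rfloor,\qquad T=\Big\lfloor\frac{\hat\rho^{\,pN(N+1)/4}}{2^NL}\Big\rfloor.\tag{10}$$
The event
$$G_0=\{|\xi|\le L,\ \ |e(t)|\le L\text{ for }0\le t\le T_0\}$$
has probability tending to one, uniformly over $\mathcal N_p$.

**Lemma 3.** *On $G_0$, for all small $\sigma$:*

*(a) $|x(t)|\le C/L$ for $t\le T_0$, and $\|[\hat B\ \ \hat A]-[B\ \ A]\|\le C\sigma L^2$.*

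*(b) $\hat K$ converges, uniformly on $G_0$, to the LQR gain $K$ of $(A,B)$. For some fixed $\vartheta<1$, the $t$-th powers of $A+B\hat K$ and $\hat A+\hat B\hat K$ have norm at most $C\vartheta^t$.*

*(c) $\sigma\rho^N\le CL^{-n-3}$, and $\|\hat A^k\|\le CL^{n-1}\rho^k$ for $0\le k\le N$.*

*(d) $\ln T=\Lambda+O(L\ln L)$, and $T\,2^N\rho^{-pN(N+1)/4}\le C/L$.*

**Proof.** For small $\sigma$ the start-up input does not saturate. Therefore
$$x(t)=\bar x(t)/L+\sigma A^t\xi,\qquad t\le T_0,$$
where $\bar x$ is the response to $r$ from the origin. After multiplication by $L$, the stacked matrix in (9) is within $C\sigma L^2$ of a fixed matrix of full row rank. Its pseudo-inverse thus has norm at most $CL$. The regression residuals $\sigma(e(t+1)-Ae(t))$ are $O(\sigma L)$, which proves (a).

Claim (b) follows from (a), the continuity of the stabilizing Riccati solution, and the Schur stability of $A+BK$.

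The spectrum of an $n\times n$ matrix is locally Hölder continuous with exponent $1/n$ (Bhatia, 1997, Chapter VIII). Hence $|\hat\rho-\rho|\le C(\sigma L^2)^{1/n}$, which gives
$$\Big|N-\frac{L-(n+3)\ln L}{\ln\rho}\Big|\le2,\qquad(\hat\rho/\rho)^{N(N+1)}\to1.$$
These relations imply (d) and the first part of (c).

Finally, the Jordan form gives $\|A^k\|\le\mu\rho^k$ for $k\le N$, with $\mu=CL^{n-1}$. Expand $(A+\Delta)^k$, where $\Delta=\hat A-A$. A term with $j$ factors $\Delta$ has norm at most $\mu^{j+1}\rho^{k-j}\|\Delta\|^j$. Since $N\mu\|\Delta\|\to0$,
$$\|\hat A^k\|\le\mu(\rho+\mu\|\Delta\|)^k\le2\mu\rho^k.\qquad ∎$$

### 4.2 Weighted median feedback

Set all signals to zero at negative times. For $t\ge T_0$, each of the last $N$ measurements gives a prediction of the current state:
$$\hat x_k(t)=\hat A^ky(t-k)+\sum_{i=0}^{k-1}\hat A^i\hat Bv(t-1-i),\qquad0\le k<N.\tag{11}$$
Give $\hat x_k(t)$ the weight $N-k$, and let $\hat x(t)$ be the componentwise weighted median. In each component, this is the smallest entry such that the entries strictly below it, and those strictly above it, each carry at most half of the total weight. Apply
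$$u(t)=\hat K\hat x(t)+r(t)/L,\qquad t\ge T_0.\tag{12}$$

**Theorem 4.** *Under (A1) and (A2), there is a constant $c$ such that the experiment (9)–(12) satisfies*
$$\tau>T\ge\exp(\Lambda-cL\ln L),\qquad\max_{t\le T}|x(t)|\le c/L,$$
*with probability tending to one, uniformly over $\mathcal N_p$.*

**Proof.** Condition on $\xi,e(0),\dots,e(T_0)$, and assume that $G_0$ holds. This fixes the pilot model, $N$ and $T$.

Call an index $k<N$ *bad at time $t$* if $|e(t-k)|>L\rho^{N-k}$. No index with $t-k\le T_0$ is bad. For fixed $t$, the other indices are bad independently, with probabilities at most $\rho^{-p(N-k)}$ by Markov's inequality. The total weight $S_t$ of the bad indices therefore satisfies $\mathbb E\rho^{pS_t}\le2^N$. Hence
$$\mathbb P\big(S_t\ge N(N+1)/4\big)\le2^N\rho^{-pN(N+1)/4}.$$
The weights sum to $N(N+1)/2$. By Lemma 3(d) and a union bound, with probability at least $1-C/L$ the bad indices carry less than half of the weight at every time $T_0\le t\le T$. We work on this event.

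We show by induction that $|x|\le1$ and that the input does not saturate. Suppose that this holds for the states up to time $t\ge T_0$ and for the inputs before time $t$. Define
$$\zeta(s)=x(s+1)-\hat Ax(s)-\hat Bv(s).$$
Then $\zeta(s)=0$ for $s<-1$ and $\zeta(-1)=\sigma\xi$. Together with Lemma 3(a), this gives $|\zeta(s)|\le C\sigma L^2$ for all $s<t$. From (11),
$$\hat x_k(t)-x(t)=\sigma\hat A^ke(t-k)-\sum_{i=0}^{k-1}\hat A^i\zeta(t-1-i).$$
If $k$ is not bad, Lemma 3(c) bounds the norm of this error by
$$CL^{n-1}\rho^N\sigma L^2\le CL^{-2}.$$
These indices carry more than half of the weight. Each component of the median thus lies between the smallest and the largest of their predictions, so
$$|\hat x(t)-x(t)|\le CL^{-2}.\tag{13}$$
The same bound holds at all earlier times from $T_0$ on. Between $T_0$ and $t$ the plant obeys
$$x^+=(A+B\hat K)x+Br/L+B\hat K(\hat x-x).\tag{14}$$
By Lemma 3(a),(b) and (13), we obtain $|x(t)|\le C/L$ and $|u(t)|\le C/L$, with $C$ independent of $t$. For small $\sigma$ it follows that $u(t)\in\mathcal U$ and $|x(t+1)|\le1$, which closes the induction.

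Since $\mathcal C$ contains a neighborhood of the origin, $\tau>T$. The lower bound on $T$ is Lemma 3(d). ∎

Theorems 2(ii) and 4 solve the (Length) problem. The order $L^2$ is not special to the density (8). By Theorem 2(iii), it is also the optimal order of $\ln\tau$ for Student noise of finite variance.

### 4.3 A closed-loop instrument

An instrument can be obtained without a second run. Simulate the pilot model in closed loop:
$$\chi^+=(\hat A+\hat B\hat K)\chi+\hat Br,\qquad\chi(T_0)=0,\qquad z=\begin{bmatrix}\hat K\chi+r\\\chi\end{bmatrix}.$$
With $t_1=T_0+1$ and $Z=Z_{t_1,T-1}$, define
$$\Phi=\begin{bmatrix}V_{t_1,T-1}\\Y_{t_1,T-1}\end{bmatrix},\qquad[\check B\ \ \check A]=Y_{t_1+1,T}Z^\top(\Phi Z^\top)^{-1}.\tag{15}$$
This is the estimator underlying the LMIs of Porcari et al. (2023), with a different instrument.

**Theorem 5.** *Under (A1) and (A2), there is a constant $c$ such that, with probability tending to one uniformly over $\mathcal N_p$, the experiment (9)–(12) has $T<\tau$, the estimate (15) is well defined, and*
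$$\|[\check B\ \ \check A]-[B\ \ A]\|\le\frac{c\,\sigma L^2}{\sqrt T}\le\exp\Big(-\frac\Lambda2+cL\ln L\Big).$$

**Proof.** Condition as in the proof of Theorem 4. Then $z$ is deterministic, and it is bounded by Lemma 3(b).

We first bound $ZZ^\top$ from below. For the controllable pair $(A+BK,B)$, the Gram matrix of $(r,\chi)$ over one period is positive definite for every initial state. By continuity and compactness, it is uniformly positive definite for bounded initial states and all nearby pairs. The map $(r,\chi)\mapsto z$ has a bounded inverse. Summing over full periods gives
$$ZZ^\top\succeq(T/C)\,I.\tag{16}$$

The noises after time $T_0$ are independent and centered, with $\mathbb E|e|^2\le1$. The matrices $E_{t_1,T-1}Z^\top$ and $E_{t_1+1,T}Z^\top$ thus have mean squared Frobenius norm at most $CT$. With probability at least $1-C/L^2$, both have norm at most $L\sqrt T$. Intersect this event with the one used in the proof of Theorem 4.

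By Lemma 3(a), $\chi^+=(A+B\hat K)\chi+Br+O(\sigma L^2)$. Divide this relation by $L$, subtract it from (14), and use (12) and (13). This yields
$$\left|\begin{bmatrix}v(t)\\x(t)\end{bmatrix}-\frac{z(t)}L\right|\le C\big(L^{-2}+L^{-1}\vartheta^{t-T_0}\big).$$
Consequently,
$$\frac LT\,\Phi Z^\top=\frac1TZZ^\top+O\Big(\frac1L+\frac1T+\frac{\sigma L^2}{\sqrt T}\Big).$$
By (16), $\Phi Z^\top$ is invertible and its inverse has norm at most $CL/T$. The estimation error equals
$$\sigma\,(E_{t_1+1,T}-AE_{t_1,T-1})Z^\top(\Phi Z^\top)^{-1},$$
so its norm is at most $C\sigma L^2/\sqrt T$. Lemma 3(d) completes the proof. ∎

## 5. Limits on the accuracy

A bound on the length does not by itself limit the accuracy, because unstable trajectories are exponentially sensitive to the parameters. We show that, for the family
$$B_\varepsilon=(I+\varepsilon\Pi)B,\qquad0\le\varepsilon\le\sigma,$$
this sensitivity is absorbed by the unknown initial state. Each pair $(A,B_\varepsilon)$ is controllable, since $I+\varepsilon\Pi$ is invertible and commutes with $A$. Write $\mathbb P_\varepsilon$ for probabilities under this plant.

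A *procedure* consists of an experiment, a stopping time $T$ based on the measurements and $\omega$, and an estimate $\check B$ computed at time $T$. It may depend on $A$, $B$, $\sigma$ and the noise law, but not on $\varepsilon$.

**Theorem 6.** *Assume (A1) and (A2), with noise density (8) and standard Gaussian $\xi$. There is a constant $c$ such that*
$$\sup_{\text{procedures}}\ \inf_{0\le\varepsilon\le\sigma}\ \mathbb P_\varepsilon\Big(T<\tau,\ \ \|\check B-B_\varepsilon\|\le\exp\big(-\tfrac\Lambda2-cL\ln L\big)\Big)\to0.$$

**Proof.** The proof of Theorem 2 uses the input matrix only through (3). For $\sigma\le1$, that bound holds for all $B_\varepsilon$ with $2R$ in place of $R$. Hence there is an integer $\bar T=\exp(\Lambda+O(L\ln L))$ such that
$$\mathbb P_\varepsilon(\tau>\bar T)\to0\tag{17}$$
uniformly in $\varepsilon$ and in the experiment.

Fix $\omega$ and a record $y(0),\dots,y(\bar T)$. This fixes the inputs, which we take to be zero after stopping. Define
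$$b(t)=-\sum_{k=t}^{\bar T-1}A^{t-k-1}\Pi Bv(k),\qquad0\le t\le\bar T.$$
Then $|b(t)|\le R$ and $b^+=Ab+\Pi Bv$. If $x$ is the trajectory of $(A,B)$ from $\sigma\xi$, then $x+\varepsilon b$ is the trajectory of $(A,B_\varepsilon)$ from $\sigma\xi+\varepsilon b(0)$. Set
$$g_\varepsilon(\xi,y)=q_0\Big(\xi+\frac{\varepsilon b(0)}\sigma\Big)\prod_{t=0}^{\bar T}\sigma^{-n}q_*\Big(\frac{y(t)-x(t)-\varepsilon b(t)}\sigma\Big).$$
Since $b$ depends only on $y$, the integral $\int g_\varepsilon\,d\xi$ is the density of the record under $\mathbb P_\varepsilon$, given $\omega$. In particular, $g_\varepsilon$ is a probability density.

The Gaussian density satisfies
$$\sqrt{\varphi(e+a)\varphi(e-a)}=\varphi(e)\exp\big(-|a|^2/(2s_0^2)\big).$$
Applying the Cauchy–Schwarz inequality to the mixture (8) gives
$$\sqrt{q_*(e+a)q_*(e-a)}\ge q_*(e)\exp\big(-|a|^2/(2s_0^2)\big).$$
The same holds for $q_0$, with $1$ in place of $s_0$. Use these inequalities factor by factor, with $|a|\le\varepsilon R/(2\sigma)$:
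$$\int\sqrt{g_0g_\varepsilon}\ge\exp(-C\varepsilon^2\bar T/\sigma^2)\int g_{\varepsilon/2}=\exp(-C\varepsilon^2\bar T/\sigma^2).$$
The total variation distance between densities $g$ and $g'$ is at most $\big(1-(\int\sqrt{gg'})^2\big)^{1/2}$, and taking marginals does not increase it. The laws of $(\omega,y(0),\dots,y(\bar T))$ under $\mathbb P_0$ and $\mathbb P_\varepsilon$ are therefore at distance at most
$$C\varepsilon\sqrt{\bar T}/\sigma.\tag{18}$$

Now take $\varepsilon_j=j\sigma/(L^2\sqrt{\bar T})$ for $j=1,\dots,\lceil L\rceil$. Controllability gives $\Pi B\ne0$. Thus, for $c$ large enough, the events
$$F_j=\big\{T\le\bar T,\ \|\check B-B_{\varepsilon_j}\|\le\exp(-\Lambda/2-cL\ln L)\big\}$$
are disjoint. One of them has $\mathbb P_0(F_j)\le1/L$, and (18) then gives $\mathbb P_{\varepsilon_j}(F_j)\le C/L$. The remaining possibility $\bar T<T<\tau$ has vanishing probability by (17). ∎

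The constants of Section 4 are locally uniform in $B$, so Theorem 5 applies to the whole family $B_\varepsilon$. Theorems 5 and 6 therefore solve the (Accuracy) problem.

**Remark 7.** Suppose that all eigenvalues of $A$ have modulus greater than one. Then $B_\varepsilon=(1+\varepsilon)B$, which amounts to rescaling the state. The optimal value $\alpha^*$ of the model-based basin-of-attraction program in Porcari et al. (2023) is multiplied by $(1+\varepsilon)^2$. The same proof then gives the same floor for the relative error in $\alpha^*$, which is the performance index used in that work.

## 6. Comparison with standard data collection

We finally consider two common ways of collecting data: replaying a recorded input, and closing the loop with a static saturated gain.

**Proposition 8.** *Assume (A1) and (A2).*

*(i) Feed a second run with the input $v$ of a first run, starting from $\sigma\tilde\xi$, where $\tilde\xi$ is an independent copy of $\xi$. With probability tending to one, at least one run is lost by time $\lceil(L+\ln L)/\ln\rho\rceil$.*

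*(ii) Suppose that $A$ has no eigenvalue on the unit circle, and that the noise has a fixed density with $q(e)\ge(1+|e|)^{-\beta}/C$ for some $\beta>0$. Let $u=Ky+r$, where $K$ is fixed, $A+BK$ is Schur stable, and $r$ is independent of $(\xi,e)$ with values in $\frac12\mathcal U$. Then $\mathbb P(\tau>\sigma^{-c})\to0$ for some constant $c$.*

**Proof.** (i) Let $\ell$ be a unit vector with $\ell^*A=\lambda\ell^*$, so that $\ell^*\Pi=\ell^*$. If both runs are in $\mathcal C$ at time $t$, then (3) gives
$$\sigma\rho^t\,|\ell^*(\xi-\tilde\xi)|\le2R.$$
At the stated time this requires $|\ell^*(\xi-\tilde\xi)|\le2R/L$, an event of vanishing probability.

(ii) We have $\Pi BK\ne0$. Otherwise $\Pi(A+BK)^t=A^t\Pi$, which does not tend to zero as $t\to\infty$. Choose $y_*$ and $k$ such that
$$Ky_*\in\tfrac14\mathcal U,\qquad|A^k\Pi BKy_*|>2R,$$
and choose a ball $\mathcal B$ with $K\mathcal B\subset\frac14\mathcal U$.

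Condition on $r$, on $\xi$ and on the measurements before time $t$. Suppose that $|x(0)|\le1$ and $\tau>t$. By (3) and the stability of the remaining modes, $|x(t)|\le C$.

Compare a block $(y(t),\dots,y(t+k))\in\mathcal B^{k+1}$ with the block obtained by adding $y_*$ to its first entry. Neither saturates the input, and the resulting states at time $t+k+1$ differ by $A^kBKy_*$. By (3), at least one of the two blocks loses the plant. The losing blocks thus fill a volume of at least $\frac12\operatorname{vol}(\mathcal B)^{k+1}$ within a fixed bounded set.

On that set, the conditional density of the block is at least $\sigma^C$ for small $\sigma$. Each block therefore ends the experiment with conditional probability at least $\sigma^{C'}$, for some constant $C'$. Hence
$$\mathbb P\big(\tau>J(k+1)\big)\le\mathbb P(|x(0)|>1)+(1-\sigma^{C'})^J,$$
and the claim follows with $J=\lceil\sigma^{-C'-1}\rceil$. ∎

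The mechanism in (ii), where a fixed number of large jumps defeats a truncated update, also governs exit times of clipped stochastic gradient descent (Wang et al., 2022).

For Student noise of finite variance and a plant with no eigenvalue on the unit circle, the three schemes compare as follows.

| Data collection | Lifetime, with probability tending to one |
|---|---|
| Two runs with the same input (shorter run) | $O(L)$ |
| Static saturated feedback as in Proposition 8 | $\exp(O(L))$ |
| Weighted median feedback | $\exp(\Theta(L^2))$ |

As an illustration, take the benchmark of Porcari et al. (2023):
$$A=\begin{bmatrix}1.01&0.01&0\\0.01&1.01&0.01\\0&0.01&1.01\end{bmatrix},\qquad B=I,\qquad\bar u_j=1.$$
Here $\rho=1.01+0.01\sqrt2$ and $\ell=(\frac12,\frac1{\sqrt2},\frac12)$. Every $x\in\mathcal C$ satisfies
$$|\ell^\top x|\le\frac{1+1/\sqrt2}{\rho-1}=50\sqrt2.$$
If two runs share their input and initially differ by $0.1$ along $\ell$, one of them is lost within 310 steps. For a difference of $10^{-16}$, one is lost within 1800 steps. Both numbers are well below the 6000 samples used in that study.

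The closed-loop simulations reported there use Gaussian noise. Theorem 2(i) shows that they cannot be continued forever, but it does not predict a loss on their horizon.

## 7. Conclusions

For a controllable, exponentially unstable and input-saturated plant starting near rest, a moment bound on i.i.d. measurement noise allows experiments of quasi-polynomial length. In the worst case it allows no longer ones. The leading exponent depends on the plant only through its spectral radius, and half of it governs the best identification accuracy. A weighted median feedback and a simulated instrument attain both limits without a prior model.

These results are asymptotic in the noise level for a fixed plant, and the choices in (10) are not tuned for moderate noise. The exact constant for other individual noise laws, and the effects of process noise and partial measurements, remain to be determined.
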